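# A short proof of the Hedge guarantee for multiple-source adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider multiple-source adaptation, in which each of $k$ models has loss at most $\epsilon$ on its own domain and a single ensemble must serve every mixture of the domains. It was shown in [1] that Hedge finds an ensemble with loss at most $\epsilon+\delta$ on every mixture once it has run for $4\rho^2\ln k/\delta^2$ rounds, where $\rho$ bounds the expected losses. That proof sets up a game and applies a regret bound for signed losses. We give a direct proof for the same algorithm, with the same assumptions and constants. It uses the convexity of the loss twice and the inequality $1+y\le e^y$ once. It needs no regret bound, second-order Taylor estimate or auxiliary lemma.

## 1 Introduction

In multiple-source adaptation, a learner receives one trained model per source domain and is tested on an unknown mixture of the sources. Mansour, Mohri and Rostamizadeh [10] showed by a fixed-point argument that one distribution-weighted ensemble does well on all such mixtures. Their argument does not say how to find it.

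The authors of [1] obtain such a guarantee algorithmically. They use Hedge [6, 9] to raise the weights of the domains on which the current ensemble does badly, and they output the average of the ensembles. Their main theorem bounds the loss of this average on every mixture.

In this work we simplify the proof of that theorem. The usual analyses of Hedge rest on a second-order estimate of the exponential function, which needs its own proof. We show that the tangent-line bound $1+y\le e^y$, applied once at a suitable point, is enough. The second-order term then comes from the identity $(1+u)(1-u)=1-u^2$.

## 2 Preliminaries

**Problem setup** Let $D_1,\dots,D_k$ be the source distributions, identified with their densities with respect to a common measure, such as their sum. We discard the points where all $k$ densities vanish. The domains share a labeling function $f$, and predictions lie in a convex set. For a loss $\ell$, write

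$$L_D(h):=\mathbb{E}_{x\sim D}\,\ell(h(x),f(x)).$$

We are given models $h_1,\dots,h_k$ with $L_{D_i}(h_i)\le\epsilon$ for every $i$. A target is a mixture $D_\lambda=\sum_i\lambda_iD_i$ with $\lambda$ in the simplex $\Delta_k$, so that $L_{D_\lambda}=\sum_i\lambda_iL_{D_i}$.

**Distribution-weighted adaptation** For a vector $z$ with positive entries, the ensemble of [10] is

$$h_z(x)=\sum_{i=1}^k\frac{z_iD_i(x)}{\sum_{j=1}^k z_jD_j(x)}\,h_i(x).\tag{1}$$

At each $x$ this is a convex combination of the $h_i(x)$. It does not change when $z$ is rescaled.

## 3 Related works

**Multiple-source adaptation.** The ensemble (1) and its guarantee on a known mixture are due to [10]. Its weights were later computed by difference-of-convex programming [7]. More recent approaches include model routing [5], gates trained by no-regret dynamics [4], and a convex channel-capacity formulation [12]. The algorithm and theorem treated here are those of [1].

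**Multiplicative weights.** Bounding one weight by the total weight is the classical method of [9, 6], surveyed in [2]. The closest argument to ours is Young's analysis of packing problems [11, Sections 4–6]. It bounds the growth of the total weight directly from the value that an oracle attains in each round. Koolen and van Erven [8, Lemma 1] give another very short argument, based on a potential that never increases.

### 3.1 Technical priors and our contributions

The table shows what the known arguments use when applied to Theorem 4.1. All of them, ours included, also need the convexity of the loss.

| Argument | Estimates of the exponential | Further steps |
|---|---|---|
| Original proof [1] | $e^y\le1+y+y^2$ on $[-1,1]$; $\;1+y\le e^y$ | regret bound for signed losses, converted to gains |
| Total weight, as in [6, 11] | $e^{\beta y}\le1+(e^\beta-1)y$ on $[0,1]$; $\;1+y\le e^y$; $\;e^\beta\le1+\beta+\beta^2$ | separate case $\epsilon>\rho$ |
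| As in [3, Theorem 2.2] | Hoeffding's lemma | regret bound, converted to gains |
| Non-increasing potential, as in [8] | $e^{y-y^2}\le1+y$ for $y\ge-\frac12$, proved separately [3, Lemma 2.4] | modified potential, regret bound |
| This work | $1+y\le e^y$, once | none |

The first step of our proof is the argument of [10, Theorem 2], which we give in full. The last step is the classical one just credited. Our contribution is the middle step, inequality (3), which replaces both columns of each earlier row by one line. We have not seen this step in earlier analyses of Hedge. It simplifies the proof and does not improve the bound; Hoeffding's lemma, for example, gives a better constant with more work.

## 4 A Direct Analysis of Hedge for Domain-Adversarial Boosting

We first recall the algorithm of [1].

> **Algorithm 1: DAB-HEDGE** [1]
>
> **Input:** models $h_1,\dots,h_k$, rate $\beta$, loss bound $\rho>0$, number of rounds $T$.
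>
> Start from $w_1(i)=1$ for all $i$. For $t=1,\dots,T$ and all $i$, set
> $$Z_t=\sum_jw_t(j),\qquad\lambda_t=\frac{w_t}{Z_t},\qquad\ell_t(i)=L_{D_i}(h_{\lambda_t}),\qquad w_{t+1}(i)=w_t(i)\,e^{\beta\ell_t(i)/\rho}.$$
>
> **Output:** $\bar h=\frac1T\sum_{t=1}^Th_{\lambda_t}$.

We also write $Z_{T+1}$ for the final total weight. The assumptions are those of [1].

**Assumption 1 (Bounded loss):** $0\le L_{D_i}(h_z)\le\rho$ for all $i$ and $z$.

**Assumption 2 (Convex loss):** $\ell(\cdot,y)$ is convex for every label $y$.

**Theorem 4.1** ([1, Theorem 4.1])**.** *Let Assumptions 1 and 2 hold, and let $\delta>0$. If $T\ge\frac{4\rho^2\ln k}{\delta^2}$ and $\beta=\sqrt{\frac{\ln k}{T}}\le\frac12$, then the output of Algorithm 1 satisfies*

$$L_{D_\lambda}(\bar h)\le\epsilon+\delta\qquad\text{for every }\lambda\in\Delta_k.$$

*Proof.* If $k=1$ then $\bar h=h_1$, so assume $k\ge2$, and hence $\beta>0$. Fix a round $t$. By (1) and convexity,

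$$\sum_iw_t(i)D_i(x)\,\ell(h_{\lambda_t}(x),f(x))\le\sum_iw_t(i)D_i(x)\,\ell(h_i(x),f(x)).$$

Integrating over $x$ gives

$$\sum_iw_t(i)\,\ell_t(i)\le\epsilon Z_t.\tag{2}$$

In particular $\epsilon\ge0$. Put $a=\beta\epsilon/\rho\ge0$ and $u_i=\beta\ell_t(i)/\rho\in[0,\beta]$. Since $e^y\ge1+y$,

$$(1+u_i)\,e^{a+\beta^2-u_i}\;\ge\;(1+u_i)(1-u_i+a+\beta^2)\;\ge\;1-u_i^2+a+\beta^2\;\ge\;1+a.\tag{3}$$

Applying (3) and then (2),

$$Z_{t+1}=\sum_iw_t(i)\,e^{u_i}\;\le\;e^{a+\beta^2}\sum_iw_t(i)\,\frac{1+u_i}{1+a}\;\le\;e^{a+\beta^2}Z_t.$$

No weight exceeds the total, and $Z_1=k=e^{T\beta^2}$. So for every $i$,

$$\exp\Big(\frac\beta\rho\sum_{t=1}^T\ell_t(i)\Big)=w_{T+1}(i)\le Z_{T+1}\le e^{T(a+2\beta^2)}.$$

Taking logarithms and using convexity once more,

$$L_{D_i}(\bar h)\le\frac1T\sum_{t=1}^T\ell_t(i)\le\epsilon+2\rho\beta\le\epsilon+\delta,$$

where the last inequality is the hypothesis on $T$. Averaging over $i$ with weights $\lambda_i$ completes the proof. □

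The two remarks below are not needed for the proof.

### 4.1 The Fixed-Point Map versus Hedge

Inequality (3) compares Hedge with the fixed-point map of [10]. Apart from smoothing and normalization, that map multiplies the weight of each domain by the ensemble's loss on it. For the shifted loss $1+\beta\ell/\rho$, the multiplier is $1+u_i$, which is also the linear update of [11]. By (2), this update multiplies the total weight by at most $1+a$. Rearranged, (3) reads

$$\frac{e^{u_i}}{e^{a+\beta^2}}\le\frac{1+u_i}{1+a}.$$

Thus, after rescaling, a Hedge step lies coordinatewise below a step of the fixed-point map, and the latter cannot increase the total weight. This gives a precise form to the resemblance noted in [1, Section 4.1].

### 4.2 Is the Restriction on the Rate Necessary?

The bound $1+y\le e^y$ holds on the whole real line, so the proof never uses $\beta\le\frac12$. If we leave $Z_1=k$ unsubstituted, the same lines show that for every $\beta>0$, $T\ge1$ and $\lambda\in\Delta_k$,

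$$L_{D_\lambda}(\bar h)\le\epsilon+\rho\beta+\frac{\rho\ln k}{\beta T}.$$

For $k\ge2$, the rate in Theorem 4.1 minimizes the right-hand side.
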